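# A Square-Root Law for the Step Size of the Distributed Sanger's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Sanger's Algorithm (DSA) of Gang and Bajwa estimates the top $K$ eigenvectors of a covariance matrix whose samples are spread over a network. It never normalizes its iterates, and its analysis keeps them bounded by requiring a step size of order $1/K$. This paper asks how fast the step size really has to shrink with $K$, and shows that the exponent is $1/2$. A step size of order $1/\sqrt K$ keeps the iterates bounded by an absolute constant on every network and for all data, and no larger order does so. At order $\sqrt{\log K/K}$, DSA can diverge to infinity on a complete graph. This happens on an open set of instances on which the centralized algorithm, and each node working alone, remain bounded with the same step size. Finally, a semi-implicit form of DSA with the same fixed points and communication cost is shown to be bounded for every step size.

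## I. Introduction

Principal Component Analysis (PCA) produces uncorrelated features by projecting data onto the leading eigenvectors of its covariance matrix. Sanger's generalized Hebbian algorithm (GHA) [2], which extends Oja's rule [3], finds these eigenvectors without explicit orthonormalization. Instead, a cubic feedback term deflates each column against the earlier ones. Gang and Bajwa [1] combined one GHA step with one round of neighbor averaging to obtain DSA, a method for data stored on many machines.

Without normalization, the iterates can overflow if the step size is too large. Any analysis must therefore begin by bounding them. In [1] this leads to the condition
$$\alpha\le \frac{\min_i w_{ii}}{3\lambda_1(2K-1)},\tag{1}$$
where the $w_{ii}$ are the self-weights of the network and $\lambda_1$ is the top eigenvalue. The same condition appears in both convergence theorems for DSA. Progress per communication round is proportional to $\alpha$, so the factor $2K-1$ is costly when many features are wanted.

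It is natural to ask whether this factor belongs to the proof or to the algorithm. We show that its square root belongs to the algorithm, and that the network is responsible.

### A. Relation to Prior Work

Deterministic discrete-time analyses are available for Oja's rule with a constant step [4] and for GHA with iterate-dependent steps [5]. After a change of variables, centralized GHA is the triangularized orthogonalization-free method. Gao, Li and Lu [6] proved its global convergence for steps of order $4^{-K}$. That change of variables depends on the covariance matrix, so it is unavailable when nodes hold different data.

Later distributed methods, such as FAST-PCA [7], DeEPCA [8] and the accelerated decentralized power method [9], improve accuracy or speed by changing the iteration. Failure of DSA to converge at a large step was observed numerically in [10]. To our knowledge, (1) remains the best stability condition for DSA, and no lower bound growing polynomially in $K$ was known for its inverse step size.

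The boundedness lemma of [1] assumes only that the initial columns have unit norm. In that generality the order $1/K$ is needed: if all columns equal the top eigenvector, one GHA step multiplies the last one by $1-(K-1)\alpha\lambda_1$. Our question concerns the orthonormal initialization that DSA prescribes.

Several of our tools are classical. The logarithmic bound on triangular truncation is due to Kwapień and Pełczyński [11], and its role in iterative methods is known from [12]. Weighted norms for transport-dominated problems go back at least to Sattinger [13]. The function used in Appendix C is modeled on the Jost functions of scattering theory. Implicit steps are a standard stabilizing device, and a different implicit PCA update appears in [14].

### B. Our Contributions

Suppose the local covariance matrices have norm at most one.

1. DSA is bounded in spectral norm by $\sqrt6$ whenever $\alpha\le \min_iw_{ii}/(36\sqrt K)$ (Theorem 1).
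2. This order is optimal. At $\alpha=\kappa/\sqrt K$, the iterates can reach norm $e^{\Omega(\kappa^2)}$ (Theorem 2).
3. At $\alpha$ of order $\sqrt{\log K/K}$, DSA can diverge although GHA on the pooled data does not (Theorem 3).
4. One triangular solve per iteration removes the restriction (Theorem 4).

These results concern stability. The accuracy of a stable run also depends on the eigengaps and on the heterogeneity of the data, and we do not study it here.

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The $k$th column of $X$ is $x_k$. A superscript $(t)$ is an iteration index, and a superscript $+$ denotes the next iterate. The operator $\mathcal U$ sets the entries below the diagonal to zero. Constants in $O(\cdot)$ are absolute.

Section II formulates the problem. Sections III–VI prove the four theorems, and Section VII concludes. The supporting lemmas are stated and proved in Appendices A–D.

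## II. Problem Formulation

Node $i\in\{1,\dots,M\}$ holds a $d\times d$ covariance matrix with $0\preceq C_i\preceq\Lambda I$. The constant $\Lambda$ plays the role that $\lambda_1$ plays in the boundedness proof of [1]. The weight matrix $W=[w_{ij}]$ is symmetric, nonnegative and doubly stochastic, with $w:=\min_iw_{ii}>0$. Sanger's direction is
$$\mathcal H(C,X)=CX-X\,\mathcal U(X^TCX),\qquad X\in\mathbb R^{d\times K}.$$
DSA starts all nodes at a common $X^{(0)}$ with orthonormal columns and iterates
$$X_i^{(t+1)}=\sum_jw_{ij}X_j^{(t)}+\alpha\,\mathcal H(C_i,X_i^{(t)}).\tag{2}$$
If all the $C_i$ are equal, every node follows GHA, $X^+=X+\alpha\mathcal H(C,X)$.

The iteration depends only on the products $\alpha C_i$. Its first $k$ columns evolve independently of the others. An example can therefore be padded to any larger $K$ by adding orthonormal columns in new coordinates.

Let $\tau_K=1+\lceil\log_2K\rceil$. For any $Y$ with $K$ columns, put $S=Y^TY$ and $U=\mathcal U(S)$. Then
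$$U+U^T\succeq S,\qquad \|U\|\le\tau_K\|Y\|^2,\qquad \|YU\|\ge\tfrac12\|Y\|^3.\tag{3}$$
The first inequality holds because $U+U^T=S+\operatorname{diag}(S)$. For the second, dyadic splitting writes $U$ as its diagonal plus $\lceil\log_2K\rceil$ matrices, each made of blocks of $S$ with disjoint rows and columns. The third follows from the first by testing $YU$ on a top singular pair of $Y$.

For GHA, put $Y=C^{1/2}X$, and let $z=n^TX$ for some $n\in\ker C$. Then
$$Y^+=\Phi(Y):=Y+\alpha\big(CY-Y\mathcal U(Y^TY)\big),\qquad z^+=z\big(I-\alpha\,\mathcal U(Y^TY)\big).\tag{4}$$
The row $z$ is driven by $Y$ but does not act on it. A single machine is thus unaffected by growth of $z$. A neighbor whose data has variance in the direction $n$ is affected, and this is the source of the instability below.

## III. Stability Analysis of DSA

**Theorem 1.** *Suppose $\alpha\le w/(36\Lambda\sqrt K)$. Then $\|X_i^{(t)}\|\le\sqrt6$ for all $i$ and $t$. The same holds if the weights and covariance matrices vary with $t$, provided $w_{ii}\ge w$ and $0\preceq C_i\preceq\Lambda I$ at all times.*

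*Proof.* We construct a convex set that every local step preserves. Let $P_l=\sum_{k\le l}x_kx_k^T$, with $P_0=0$. Define probability weights $\pi_l=\frac1{2K}$ for $1\le l<K$ and $\pi_K=\frac12+\frac1{2K}$, and set
$$\bar P=\sum_{l=1}^K\pi_lP_l,\qquad \mathcal B=\{X:\bar P\preceq3I\}.$$
We have $\bar P=X\Omega X^T$ for a fixed diagonal matrix with $\frac12I\preceq\Omega\preceq I$. Hence $\mathcal B$ is convex and contains $X^{(0)}$, and its elements have norm at most $\sqrt6$.

Let $X\in\mathcal B$, $0\preceq C\preceq\Lambda I$ and $0<\beta\le1/(36\Lambda\sqrt K)$. We claim that $X^+=X+\beta\mathcal H(C,X)$ lies in $\mathcal B$. Fix $v\in\mathbb R^d$ and put
$$y_k=C^{1/2}x_k,\qquad m_k=C^{1/2}(I-P_k)v,\qquad \delta_k=m_{k-1}-m_k=(v^Tx_k)y_k.$$
Since $x_k^+=x_k+\beta(I-P_k)Cx_k$, we have $v^Tx_k^+=v^Tx_k+\beta m_k^Ty_k$. Squaring gives
$$(v^Tx_k^+)^2-(v^Tx_k)^2=\beta\big(\|m_{k-1}\|^2-\|m_k\|^2-\|\delta_k\|^2\big)+\beta^2(m_k^Ty_k)^2.$$
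Sum over $k\le l$ and average over $l$ with the weights $\pi_l$:
$$v^T(\bar P^+-\bar P)v\le\beta\Big(\|m_0\|^2-\sum_l\pi_l\|m_l\|^2-\frac12\sum_k\|\delta_k\|^2\Big)+\beta^2\sum_k(m_k^Ty_k)^2.$$
Lemma 1 in Appendix A, together with $\|C^{1/2}X\|^2\le6\Lambda$, shows that
$$\sum_k(m_k^Ty_k)^2\le36\Lambda\sqrt K\Big(\frac12\sum_l\pi_l\|m_l\|^2+\frac12\sum_k\|\delta_k\|^2\Big).$$
Substituting this bound and applying Jensen's inequality, we get
$$v^T(\bar P^+-\bar P)v\le\beta\Big(\|C^{1/2}v\|^2-\tfrac12\|C^{1/2}(I-\bar P)v\|^2\Big).$$
Let $G=3I-\bar P$, so that $0\preceq G\preceq3I$ and $2v=Gv-(I-\bar P)v$. The right side is then at most
$$\tfrac\beta2\|C^{1/2}Gv\|^2\le\tfrac32\beta\Lambda\,v^TGv\le v^TGv.$$
Thus $\bar P^+\preceq\bar P+G=3I$, which proves the claim.

Finally, (2) can be written as
$$X_i^+=w_{ii}\Big(X_i+\frac\alpha{w_{ii}}\mathcal H(C_i,X_i)\Big)+\sum_{j\ne i}w_{ij}X_j.$$
This is a convex combination of elements of $\mathcal B$, and the theorem follows by induction. ∎

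With $\Lambda=\lambda_1$, this range of step sizes exceeds (1) for all $K\ge37$. Taking $M=1$ and rank-one covariance matrices also covers streaming GHA on any sequence of samples of squared norm at most $\Lambda$.

## IV. Growth Analysis of GHA

We next show that a row in the null space of $C$ can grow exponentially in $\alpha^2K$.

**Theorem 2.** *There are absolute constants $\alpha_0,c,\kappa_0>0$ with the following property. Let $\alpha\le\alpha_0$, let $T$ be an integer with $\kappa_0\alpha^{-2}\le T\le\alpha^{-9/4}$, and let $K=62T$. In some dimension $d\le K+T$, there are a matrix $0\preceq C\preceq I$, a unit vector $n\in\ker C$ and an orthonormal $X^{(0)}$ such that GHA satisfies*
$$\|n^TX^{(t)}\|\ge e^{c\alpha^2T}\qquad\text{for }T\le t\le2T.$$
*Moreover, $\|n^TX^{(t)}\|$ and $\|X^{(t)}\|$ at most double in any iteration.*

Fix a large $\kappa$, put $\alpha=\kappa/\sqrt K$, and give every node the same covariance matrix. For all large $K$, padding then shows that DSA can reach norm $e^{c\kappa^2/63}$ on any network. So for fixed $w$, a bound on $\|X_i^{(t)}\|$ that is uniform in $K$ requires $\alpha\Lambda=O(K^{-1/2})$, which matches Theorem 1.

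*Proof.* We build a traveling wave, in which each iteration shifts the columns one place to the left. Throughout, $\kappa_0$ is sufficiently large and $\alpha_0$ is sufficiently small.

**Step 1: The wave.** Let $J=65T$ and $N=\lfloor\alpha T/12\rfloor$, so that $N\ge1/\alpha$. For $l=1,\dots,N$, define
$$\zeta_l=\frac34+\frac l{8N},\qquad \mu_l=\mu(\zeta_l),\qquad\text{where }\ \mu(\zeta)=\frac{5-\frac92\zeta}{1+\zeta}.$$
Then $\mu_l\in[\frac12,1]$. Let $D=\operatorname{diag}(\mu_l)$. Let $u_1\in\mathbb R^N$ have entries $N^{-1}(1+\alpha\mu_l)^{1-K}$, and let $f_1=1$. Define
$$\begin{aligned}
A_j&=D-\alpha\sum_{p\le j}u_pu_p^T,&\qquad u_{j+1}&=u_j+\alpha A_ju_j,\\
g_j&=\alpha\sum_{p\le j}f_pu_p,&f_{j+1}&=f_j-\alpha\,u_j^Tg_j,
\end{aligned}\tag{5}$$
with $A_0=D$ and $g_0=0$. Write
$$V_j=\|u_j\|^2,\qquad\sigma_j=\alpha\sum_{p\le j}V_p,\qquad\Psi_j=\sqrt\alpha\,[u_1,\dots,u_j].$$

Three lemmas describe this recursion. Lemma 4 in Appendix B shows that $\|\Psi_j\|^2\le3$ and $V_j\le2$ for $j\le J$. Lemma 5 in Appendix C shows that the wave has a small leading tail, followed by a large mass:
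$$\sigma_j\le\frac8N\Big(1+\frac\alpha2\Big)^{2(j-K)}\quad(j\le K),\qquad\qquad\sigma_{K+T-1}\ge\frac N{40}.\tag{6}$$
Lemma 6 in Appendix D shows that this mass amplifies $f$. For $j<J$,
$$f_{j+1}^2\le e^{2\alpha\sigma_j},\qquad\qquad1+2\alpha^2\sum_{p\le j}f_p^2\ge\tfrac12e^{\alpha\sigma_j/27}.\tag{7}$$
In particular, $f_j^2\le2$ for $j\le K$, and $f_j^2\le e^{\alpha T}$ for $j\le J$.

**Step 2: A moving window.** For $0\le t\le2T$, put
$$\tilde Y^{(t)}=\sqrt\alpha\,[u_{t+1},\dots,u_{t+K}],\qquad\tilde z^{(t)}=\frac{(f_{t+1},\dots,f_{t+K})}{2\sqrt K}.$$
Let $\theta=\alpha^2T\ge\kappa_0$, so that $\alpha N\ge\theta/13$. For $T\le t\le2T$, apply (7) with $j=t+K$ and subtract $\sum_{p\le t}f_p^2\le4T$. With (6), this gives
$$\|\tilde z^{(t)}\|^2\ge\frac1{248}\Big(\frac{e^{\theta/14040}-2}{4\theta}-4\Big)\ge4e^{2c\theta},\qquad c=\frac1{30000}.\tag{8}$$

At time zero, $\|\tilde z^{(0)}\|^2\le\frac12$ and $\|D^{-1/2}\tilde Y^{(0)}\|^2\le2\sigma_K\le\frac12$. The matrix $\Xi$ obtained by stacking $D^{-1/2}\tilde Y^{(0)}$ above $\tilde z^{(0)}$ therefore has norm at most one. Set
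$$X^{(0)}=\begin{bmatrix}\Xi\\(I-\Xi^T\Xi)^{1/2}\end{bmatrix},\qquad C=D\oplus0_{K+1}.$$
Then $X^{(0)}$ is orthonormal. Let $n$ be the $(N+1)$st coordinate vector.

**Step 3: GHA follows the window.** Let $Y^{(t)}$ and $z^{(t)}$ be the true iterates (4), with the zero rows of $Y$ omitted. They agree with the window at $t=0$. Write $U^{(t)}=\mathcal U(Y^{(t)T}Y^{(t)})$, and define $\tilde U^{(t)}$ in the same way.

Since $\tau_K=O(\log(1/\alpha))$, Lemma 2 in Appendix A gives $\|Y^{(t)}\|\le2$ for all $t$. By (3),
$$\|I-\alpha U^{(t)}\|\le(1+16\alpha^2\tau_K^2)^{1/2}\le1+\alpha.$$
This proves the last assertion of the theorem.

By (5), the window satisfies (4) except for the contribution of the columns that have left it:
$$\begin{aligned}
\tilde Y^{(t+1)}&=\Phi(\tilde Y^{(t)})-\alpha\Psi_t\Psi_t^T\tilde Y^{(t)},\\
\tilde z^{(t+1)}&=\tilde z^{(t)}(I-\alpha\tilde U^{(t)})-\tfrac12\sqrt{\alpha/K}\;g_t^T\tilde Y^{(t)}.
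\end{aligned}$$
Let $\epsilon=e^{-24\alpha T}$. For $t\le2T$, (6) gives $\sigma_t\le\epsilon^2$, and Cauchy–Schwarz gives $\|g_t\|^2\le2\alpha t\sigma_t$. Both correction terms thus have Frobenius norm at most $\alpha\epsilon$.

Put $\Delta_t=\|Y^{(t)}-\tilde Y^{(t)}\|_F$. We have $\|U^{(t)}-\tilde U^{(t)}\|_F\le4\Delta_t$ and
$$\Phi(Y)-\Phi(\tilde Y)=(Y-\tilde Y)(I-\alpha U)+\alpha D(Y-\tilde Y)-\alpha\tilde Y(U-\tilde U).$$
Hence $\Delta_{t+1}\le(1+10\alpha)\Delta_t+\alpha\epsilon$, and so $\Delta_t\le\frac1{10}e^{-4\alpha T}$ for $t\le2T$. Using $\|\tilde z^{(t)}\|\le e^{\alpha T/2}$, we similarly obtain
$$\|z^{(t+1)}-\tilde z^{(t+1)}\|\le(1+\alpha)\|z^{(t)}-\tilde z^{(t)}\|+\alpha e^{-3\alpha T}.$$
Therefore $\|z^{(t)}-\tilde z^{(t)}\|\le1$ for $t\le2T$, and (8) completes the proof. ∎

## V. Divergence Analysis of DSA

The growth in Theorem 2 never enters the cubic feedback of the machine that produces it. We now add one node whose data detects it.

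**Theorem 3.** *There is an absolute constant $\kappa_1$ such that the following holds for all sufficiently large $K$. Suppose*
$$\alpha\Lambda\ge\kappa_1\sqrt{\frac{\log K}K}.$$
*Then there are $d\le2K$, a number of nodes $M$, matrices $0\prec C_i\preceq\Lambda I$ and an orthonormal $X^{(0)}$ such that:*

1. *On the complete graph with $W=\frac12I+\frac1{2M}\mathbf 1\mathbf 1^T$, DSA satisfies $\max_i\|X_i^{(t)}\|\to\infty$.*
2. *GHA with the same $\alpha$ and $X^{(0)}$ is bounded on every convex combination of the $C_i$. This includes each local matrix and the pooled matrix.*

*Both properties persist under small perturbations of the $C_i$ and $X^{(0)}$.*

*Proof.* By scaling the covariance matrices, we may assume that $\Lambda=1$ and $\alpha=\kappa_1\sqrt{\log K/K}$. Let
$$T=\lceil6c^{-1}\alpha^{-2}\log(1/\alpha)\rceil,\qquad K_0=62T.$$
For a suitable $\kappa_1$ and all large $K$, Theorem 2 applies and $K_0+1\le K$. By padding, it suffices to construct divergence with $K_0+1$ columns. Theorem 2 supplies $C$, $n$ and the first $K_0$ columns. Their null row satisfies
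$$\|z^{(t)}\|\ge\alpha^{-6}\qquad(T\le t\le2T).\tag{9}$$

**Step 1: A delayed signal.** The cubic term of a neighbor might happen to balance a large, slowly varying input. The last column is designed to rule this out.

Add new coordinates $e_0,\dots,e_T$. On them, let $\Gamma$ be the tridiagonal matrix with diagonal entries $\frac12$ and off-diagonal entries $\frac14$, so that $0\preceq\Gamma\preceq I$. Put $C'=C\oplus\Gamma$, and start the last column at $e_0$.

Under GHA for $C'$, the first $K_0$ columns evolve as before. The last column $x^{(t)}$ follows Oja's rule for $\Gamma$, and $\|x^{(t)}\|\le\sqrt6$ by Theorem 1. Each step multiplies it by a tridiagonal matrix with diagonal entries in $[0,1+\alpha/2]$ and off-diagonal entries $\alpha/4$.

Let $\xi_t=e_T^Tx^{(t)}$ and $\delta=(\alpha/4)^T$. A walk from $0$ to $T$ contains at least $T$ upward steps. Hence $\xi_t=0$ for $t<T$, $\xi_T=\delta$, and
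$$|\xi_t|\le\delta\binom tT(1+\alpha)^{t-T}\le\delta(4T)^{t-T}\qquad(T\le t\le2T).\tag{10}$$

**Step 2: The network.** Give nodes $1,\dots,M-1$ the matrix $C'$. Give node $M$ the matrix $ee^T$, where $e=(n+e_T)/\sqrt2$. The first $M-1$ nodes share an iterate $X$. Let $Z$ be the iterate of node $M$, and let $\varepsilon=1/(2M)$. Then
$$\begin{aligned}
X^+&=X+\alpha\mathcal H(C',X)+\varepsilon(Z-X),\\
Z^+&=\tfrac12(Z+X)+\alpha\mathcal H(ee^T,Z)+\varepsilon(Z-X).
\end{aligned}$$
We first take $\varepsilon=0$, so that $X$ is the GHA trajectory of Step 1. The row $s=e^TZ$ then satisfies
$$s^{(t+1)}=(\tfrac12+\alpha)s^{(t)}-\alpha s^{(t)}\mathcal U(s^{(t)T}s^{(t)})+\tfrac1{\sqrt8}(z^{(t)},\xi_t).\tag{11}$$
Put $b_t=\|s^{(t)}\|$ and $a_t=\|z^{(t)}\|+3$. Then $a_{t+1}\le2a_t$, and (3) gives $b_{t+1}\ge\frac\alpha2b_t^3-b_t-a_t$. Consequently, once
$$b_t\ge\max\{\alpha^{-2},\,a_t/20\}\tag{12}$$
holds, it holds at all later times, with $b_{t+1}\ge\frac\alpha4b_t^3\ge b_t^2$.

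**Step 3: Condition (12) is reached.** Suppose it never holds. Let $\hat b_t$ be the norm of the first $K_0$ entries of $s^{(t)}$.

If $\hat b_t<\alpha^{-2}$ for some $t\in[T,2T]$, we apply (11) to these entries. Using (9) and the Frobenius bound $\|\mathcal U(s^Ts)\|\le\|s\|^2$, we get
$$\hat b_{t+1}\ge\|z^{(t)}\|/\sqrt8-\alpha^{-2}-\alpha^{-5}\ge a_t/4.$$
This implies (12) at time $t+1$. Hence $\hat b_t\ge\alpha^{-2}$ throughout $[T,2T]$.

The last entry $\eta_t$ of $s^{(t)}$ starts at zero and satisfies
$$\eta_{t+1}=\big(\tfrac12+\alpha-\alpha\hat b_t^2-\alpha\eta_t^2\big)\eta_t+\xi_t/\sqrt8.$$
Thus $\eta_{T+1}=\delta/\sqrt8$. Let $q=\alpha^{-3}/4$, which is at least $4T$. On $[T,2T]$, the factor multiplying $\eta_t$ has absolute value at least $2q$. By (10) and induction,
$$|\eta_{t+1}|\ge\delta q^{t-T}/\sqrt8\qquad(T\le t\le2T).$$
So $b_{2T+1}\ge(16\alpha^2)^{-T}/\sqrt8$, whereas $a_{2T+1}\le8\cdot4^T$. This gives (12), a contradiction.

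**Step 4: Finite networks.** For $\varepsilon=0$, we now know that $b_t$ grows doubly exponentially, while $\|X^{(t)}\|\le3\cdot2^t$. Also,
$$\|Z^{(t+1)}\|\le(1+\alpha b_t^2)\|Z^{(t)}\|+\|X^{(t)}\|.$$
Once (12) holds, it follows that $\|Z^{(t+1)}\|/b_{t+1}\le8\|Z^{(t)}\|/b_t+\|X^{(t)}\|$. The ratio $\|Z^{(t)}\|/b_t$ therefore grows at most exponentially. Writing $\tau=\tau_{K_0+1}$, we conclude that at some finite time
$$b_t>48\tau/\alpha,\qquad\|Z^{(t)}\|<b_t^2,\qquad\|X^{(t)}\|<b_t/(3\tau).$$
By continuity, these strict inequalities also hold at that time for all sufficiently large $M$. For any such $M$, they persist under small changes of the $C_i$ and $X^{(0)}$, with $b_t$ read as $\|C_M^{1/2}X_M^{(t)}\|$. In particular, we may arrange that $0\prec C_i\prec I$.

Lemma 3 in Appendix A shows that these inequalities force divergence. This proves the first property.

For the second, note that $\alpha\le1/(13\tau_K^2)$ for large $K$. Lemma 2 then bounds $\bar C^{1/2}X^{(t)}$ along GHA for any convex combination $\bar C$ of the $C_i$. Since $\bar C\succ0$, the iterates are bounded. ∎

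Let $\alpha^*(K)$ be the supremum of the values of $\alpha\Lambda$ for which DSA is bounded on every instance with $w\ge\frac12$. For large $K$, Theorems 1 and 3 give
$$\boxed{\ \frac1{72\sqrt K}\le\alpha^*(K)\le\kappa_1\sqrt{\frac{\log K}K}\ }$$
Slow mixing plays no role in the upper bound, since the second eigenvalue of $W$ in Theorem 3 is $\frac12$.

## VI. A Semi-Implicit Form of DSA

The growth above comes from the factor $I-\alpha U$, which can have norm greater than one. By (3), $(I+\alpha U)^{-1}$ always has norm at most one. This suggests the update
$$X_i^+=\Big(\sum_jw_{ij}X_j+\alpha C_iX_i\Big)(I+\alpha U_i)^{-1},\qquad U_i=\mathcal U(X_i^TC_iX_i).\tag{13}$$
Multiplying by $I+\alpha U_i$ shows that (13) and (2) have the same fixed points. They also use the same communication. The triangular solve costs $O(dK^2)$ operations, as does the product that it replaces.

**Theorem 4.** *For every $\alpha>0$ and every $K$, the iterates of (13) from an orthonormal start satisfy $\|X_i^{(t)}\|\le R:=\sqrt{2w+\alpha\Lambda}/w$.*

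*Proof.* The bound holds initially because $R\ge1$. Suppose it holds at all nodes. Fix $i$ and $v\in\mathbb R^K$, and put $S_i=X_i^TC_iX_i$ and $r=\|(I+\alpha U_i)v\|$. By (3), $r^2\ge\|v\|^2+\alpha v^TS_iv$. Hence
$$\|(w_{ii}I+\alpha C_i)X_iv\|^2\le w_{ii}^2R^2\|v\|^2+\alpha(2w_{ii}+\alpha\Lambda)v^TS_iv\le w_{ii}^2R^2r^2.$$
The neighbors contribute a vector of norm at most $(1-w_{ii})Rr$. Thus $\|X_i^+(I+\alpha U_i)v\|\le Rr$. Since $I+\alpha U_i$ is invertible, $\|X_i^+\|\le R$. ∎

## VII. Conclusion

The largest step size that keeps DSA uniformly bounded in spectral norm has order $K^{-1/2}$. Divergence to infinity can occur within a factor $O(\sqrt{\log K})$ of it. The cause is that one node amplifies directions in which its data has almost no variance, and passes them to a node whose data does vary in those directions.

Several questions remain. We do not know whether the factor $\sqrt{\log K}$ is needed for divergence. Our divergent examples have large constants and a number of nodes obtained by a continuity argument, so it would be useful to find small ones. They also use a designed initialization, and the threshold for a random start is open. A convergence analysis of (13) on heterogeneous data is another natural next step.

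## Appendix A. Statements and Proofs of Auxiliary Lemmas

**Lemma 1.** *For any matrix $Y=[y_1,\dots,y_K]$ and any vectors $m_0,\dots,m_K$,*
$$\sum_{k=1}^K(m_k^Ty_k)^2\le6\sqrt K\,\|Y\|^2\sum_{k=1}^K\Big(\frac{\|m_k\|^2}{4K}+\frac{\|m_k-m_{k-1}\|^2}2\Big).$$

*Proof.* Partition $\{1,\dots,K\}$ into intervals with lengths between $\lceil\sqrt K\rceil$ and $2\lceil\sqrt K\rceil-1$. Let $\mathcal I$ be one of them, of length $b$, and let $k_0$ minimize $\|m_k\|$ on $\mathcal I$.

For $k\in\mathcal I$, the vector $m_k-m_{k_0}$ is a combination of the $b-1$ increments $\delta_p=m_{p-1}-m_p$ inside $\mathcal I$, with coefficients in $\{0,\pm1\}$. Minkowski's inequality and the bound $\sum_k(v^Ty_k)^2\le\|Y\|^2\|v\|^2$ give
$$\Big(\sum_{k\in\mathcal I}(m_k^Ty_k)^2\Big)^{1/2}\le\|Y\|\Big(\|m_{k_0}\|+\sum_p\|\delta_p\|\Big).$$
By the choice of $k_0$ and Cauchy–Schwarz, the square of the last factor is at most
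$$\Big(\frac{4K}b+2(b-1)\Big)\sum_{k\in\mathcal I}\Big(\frac{\|m_k\|^2}{4K}+\frac{\|\delta_k\|^2}2\Big).$$
The prefactor is convex in $b$, and it is at most $6\sqrt K$ at both $b=\sqrt K$ and $b=2\sqrt K+1$. Summing over the intervals proves the lemma. ∎

**Lemma 2.** *Let $0\preceq C\preceq I$ and $\alpha\le1/(13\tau_K^2)$. If $\|Y\|\le2$, then $\|\Phi(Y)\|\le2$.*

*Proof.* Let $Q=YY^T$. By (3), $\|CY-Y\mathcal U(Y^TY)\|\le10\tau_K$, and
$$Q^+\preceq Q+\alpha(CQ+QC-Q^2)+100\alpha^2\tau_K^2I.$$
Now use $CQ+QC\preceq4I+\frac14Q^2$. The function $x-\frac34\alpha x^2$ is increasing on $[0,4]$, so $Q^+\preceq(4-8\alpha+100\alpha^2\tau_K^2)I\preceq4I$. ∎

**Lemma 3.** *Consider (2) with $0\preceq C_i\preceq I$ and $\alpha\le1$. Let $\tau=\tau_K$ and $b=\|C_M^{1/2}X_M\|$. If at some time*
$$b>48\tau/\alpha,\qquad\|X_M\|<b^2,\qquad\|X_i\|<b/(3\tau)\quad(i\ne M),$$
*then $\|X_M^{(t)}\|\to\infty$.*

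*Proof.* All current iterates have norm below $b^2$. By (3),
$$b^+\ge\tfrac\alpha2b^3-b^2-\alpha b\ge\tfrac\alpha4b^3\ge2b.$$
For $i\ne M$,
$$\|X_i^+\|\le2b^2+\alpha\tau\Big(\frac b{3\tau}\Big)^3\le\Big(\frac18+\frac19\Big)\frac{\alpha b^3}{3\tau}<\frac{b^+}{3\tau}.$$
Also, $\|X_M^+\|\le2b^2+\alpha\tau b^4\le2\alpha\tau b^4<(b^+)^2$. The hypotheses therefore persist, and $b$ at least doubles at every step. ∎

## Appendix B. Statement and Proof of Lemma 4

Appendices B–D use the notation of Step 1 of Theorem 2. We write $\tau=\tau_J=O(\log(1/\alpha))$ and
$$H_j=\sqrt\alpha\,[A_1u_1,\dots,A_ju_j]=D\Psi_j-\Psi_j\,\mathcal U(\Psi_j^T\Psi_j).$$

**Lemma 4.** *Let $R_j=A_j^2+u_{j+1}u_{j+1}^T-D^2$. For $j\le J$,*
$$\|R_j\|=O(\alpha\tau^2),\qquad V_j\le2,\qquad\|A_j\|\le\sqrt2,\qquad\|\Psi_j\|^2\le3,\qquad\|H_j\|=O(\tau).$$

*Proof.* Substitute $A_{j-1}=A_j+\alpha u_ju_j^T$ and $u_{j+1}=u_j+\alpha A_ju_j$ into $R_j-R_{j-1}$. The first-order terms cancel, leaving
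$$R_j-R_{j-1}=\alpha^2\big(A_ju_ju_j^TA_j-V_ju_ju_j^T\big).$$
Therefore
$$R_j=u_1u_1^T+\alpha H_jH_j^T-\alpha\Psi_j\operatorname{diag}(V_1,\dots,V_j)\Psi_j^T.\tag{14}$$
We have $\|R_0\|=V_1\le1/N\le\alpha$.

Suppose $\|R_p\|\le1$ for all $p<j$. Then $V_p\le2$ for $p\le j$, and $\|A_{j-1}\|\le\sqrt2$. Thus
$$\|\Psi_j\|^2=\|D-A_j\|\le1+\sqrt2+2\alpha\le3,$$
and $\|H_j\|=O(\tau)$ by (3). Now (14) gives $\|R_j\|=O(\alpha\tau^2)$, which is at most one for small $\alpha$. This closes the induction. ∎

## Appendix C. Statement and Proof of Lemma 5

**Lemma 5.** *For $j\le K$, we have $\sigma_j\le\frac8N(1+\frac\alpha2)^{2(j-K)}$. Moreover, $\sigma_{K+T-1}\ge N/40$.*

*Proof.* For complex $\mu$, put $\rho=1+\alpha\mu$. Define $F_1(\mu)=1$ and
$$F_{j+1}(\mu)=F_j(\mu)-\alpha^2\sum_{p\le j}\rho^{\,p-j-1}(u_p^Tu_j)F_p(\mu).$$
Comparison with (5) shows that the $l$th entry of $u_j$ is
$$(u_j)_l=N^{-1}(1+\alpha\mu_l)^{j-K}F_j(\mu_l).\tag{15}$$

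*An upper bound.* If $\operatorname{Re}\mu\ge\frac14$, then $|\rho|\ge1+\alpha/4$. Since $|u_p^Tu_i|\le(V_p+V_i)/2$, induction on the running maximum of $|F_p|$ gives
$$|F_{j+1}(\mu)|\le\exp\Big(\alpha^2\sum_{p\le i\le j}|\rho|^{p-i-1}\frac{V_p+V_i}2\Big)\le e^{4\sigma_j}.\tag{16}$$

Let $j\le K$, and suppose $\sigma_{j-1}\le8/N$. By (16), $|F_p(\mu_l)|\le2$ for $p\le j$. Then (15) gives $V_p\le\frac4N(1+\frac\alpha2)^{2(p-K)}$. Summing this geometric series proves the first assertion by induction.

For the second assertion, write $F=F_{K+T}$ and $\sigma=\sigma_{K+T-1}$. We show that $F$ is very small at the $N$ points $\mu_l$ but not too small at $\mu=5$.

*The values at $\mu_l$.* By (15), Lemma 4 and $T\ge12N/\alpha$,
$$|F(\mu_l)|\le2N(1+\alpha/2)^{-T}\le2Ne^{-5N}.\tag{17}$$

*The value at $\mu=5$.* Suppose $F_{p+1}(5)\ge F_p(5)/(1+\alpha)>0$ for all $p<i$. Then $F_{i+1}(5)\ge(1-\nu_i)F_i(5)$, where
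$$\nu_i=\alpha^2\sum_{p\le i}\frac{(1+\alpha)^{i-p}}{(1+5\alpha)^{i-p+1}}\cdot\frac{V_p+V_i}2.$$
The geometric weights sum to at most $1/(4\alpha)$. Hence $\nu_i\le\alpha/2$, which continues the induction. Also $\sum_{i<K+T}\nu_i\le\sigma/4$, and so
$$F(5)\ge e^{-\sigma/2}.\tag{18}$$

*Interpolation.* The map $\mu(\zeta)$ sends the unit disc onto the half-plane $\operatorname{Re}\mu>\frac14$, and $\mu(0)=5$. Since $F$ is a polynomial in $1/\rho$, the function $\hat F(\zeta)=F(\mu(\zeta))$ is analytic on a neighborhood of the closed disc. By (16), it is bounded on the disc by $e^{4\sigma}$.

Let $B(\zeta)=\prod_l(\zeta_l-\zeta)/(1-\zeta_l\zeta)$, which has modulus one on the unit circle. The residue theorem, applied to $\hat F(\zeta)/(\zeta B(\zeta))$, gives
$$\frac{|\hat F(0)|}{|B(0)|}\le e^{4\sigma}+\sum_l\frac{|\hat F(\zeta_l)|}{\zeta_l|B'(\zeta_l)|}.\tag{19}$$
Here $|B(0)|\le(7/8)^N$, and
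$$|B'(\zeta_l)|\ge\prod_{m\ne l}|\zeta_l-\zeta_m|=\frac{(l-1)!\,(N-l)!}{(8N)^{N-1}}.$$
Consequently,
$$\sum_l\frac1{|B'(\zeta_l)|}\le\frac{(16N)^{N-1}}{(N-1)!}\le(16e)^N\le e^{4N}.$$
By (17), the sum in (19) is at most one. Combining (18) and (19), we obtain $e^{-\sigma/2}\le2(7/8)^Ne^{4\sigma}$. Since $N$ is large, $\sigma\ge N/40$. ∎

## Appendix D. Statement and Proof of Lemma 6

**Lemma 6.** *For $j<J$, we have $f_{j+1}^2\le e^{2\alpha\sigma_j}$ and $1+2\alpha^2\sum_{p\le j}f_p^2\ge\frac12e^{\alpha\sigma_j/27}$.*

*Proof.* Define
$$h_j=u_j^Tg_j,\qquad E_j=f_j^2+\|g_{j-1}\|^2,\qquad E_j^*=\max_{p\le j}E_p\ge1.$$
Using $f_{j+1}=f_j-\alpha h_j$ and $g_{j-1}=g_j-\alpha f_ju_j$, we obtain the exact identity
$$E_{j+1}-E_j=\alpha^2(h_j^2-V_jf_j^2).\tag{20}$$
Since $\|g_j\|^2\le2E_j$, it gives $E_{j+1}\le(1+2\alpha^2V_j)E_j$. This proves the first assertion.

For the second, we show that the positive term in (20) is on average twice the negative term.

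*An approximate invariant.* Let $r_j=f_{j+1}u_{j+1}-A_jg_j$, so that $r_0=u_1$. By (5),
$$\begin{aligned}
f_{j+1}u_{j+1}&=f_ju_j+\alpha(f_jA_ju_j-h_ju_j)-\alpha^2h_jA_ju_j,\\
A_jg_j&=A_{j-1}g_{j-1}+\alpha(f_jA_ju_j-h_ju_j)+\alpha^2V_jf_ju_j.
\end{aligned}$$
Subtracting and summing yields
$$r_j=u_1-\alpha^{3/2}\Big(H_j\,(h_p)_{p\le j}+\Psi_j\,(V_pf_p)_{p\le j}\Big).$$
Both coefficient vectors have norm $O(\sqrt{JE_j^*})$. By Lemma 4 and $J=O(\alpha^{-9/4})$,
$$\|r_j\|=O(\alpha^{3/8}\tau)\sqrt{E_j^*}=O(\alpha^{1/3})\sqrt{E_j^*}.$$
It follows that $\|A_jg_j-f_ju_j\|=O(\alpha^{1/3})\sqrt{E_j^*}$. Below, $x\approx y$ means $|x-y|=O(\alpha^{1/3})E_j^*$.

*Two consequences.* Let $L_j=f_ju_j^Tg_{j-1}$, so that $|L_j|\le E_j$ and $L_1=0$. Then
$$\frac{L_{j+1}-L_j}\alpha=-h_ju_{j+1}^Tg_j+f_ju_j^TA_jg_j+V_jf_j^2\approx2V_jf_j^2-h_j^2.\tag{21}$$
Next, the bound on $R_j$ in Lemma 4 gives
$$\tfrac14\|g_j\|^2\le\|Dg_j\|^2\approx\|A_jg_j\|^2+(u_{j+1}^Tg_j)^2\approx V_jf_j^2+h_j^2.$$
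Since $V_j\le2$ and $\|g_{j-1}\|^2\approx\|g_j\|^2$, we get
$$V_jE_j\le9(V_jf_j^2+h_j^2)+O(\alpha^{1/3})E_j^*.\tag{22}$$

*Growth of the energy.* Put $\tilde E_j=E_j+\frac23\alpha L_j=(1+O(\alpha))E_j$. By (20) and (21),
$$\alpha^{-2}(\tilde E_{j+1}-\tilde E_j)\approx\tfrac13(V_jf_j^2+h_j^2).$$
With (22), this gives
$$\tilde E_{j+1}\ge\Big(1+\frac{\alpha^2V_j}{27}\Big)\tilde E_j-O(\alpha^{7/3})E_j^*.\tag{23}$$
The accumulated error coefficient is $\alpha^{7/3}J=O(\alpha^{1/12})$. Summing (23) from an index at which $E_j^*$ is attained therefore shows that $\tilde E_j\ge(1-O(\alpha^{1/12}))E_j^*$ for all $j\le J$.

We may thus replace $E_j^*$ by $2\tilde E_j$ in (23). Multiplying the resulting inequalities, starting from $\tilde E_1=1$, yields
$$E_{j+1}\ge(1-O(\alpha^{1/12}))\,e^{\alpha\sigma_j/27}.\tag{24}$$

Finally, (20) and (21) show that the increment of $E_p+\alpha L_p$ is $\alpha^2V_pf_p^2+O(\alpha^{7/3})E_p^*$. Summing over $p\le j$ and using $E_j^*=O(E_{j+1})$, we obtain
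$$(1-O(\alpha^{1/12}))E_{j+1}\le1+2\alpha^2\sum_{p\le j}f_p^2.$$
Together with (24), this proves the second assertion. ∎
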